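\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Hidden Convexity and the Matrix Square Mapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chancelier and De~Lara have shown that the conditional infimum of a
linear-quadratic function, given the squares of its variables, is convex
exactly when the coefficients satisfy a sign condition. We ask when this hidden
convexity survives if the variables become $k\times k$ matrices~$W_i$, with
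squares~$W_iW_i^\top$. After giving a necessary and sufficient condition for
each order~$k$, we prove that convexity holds at all orders if and only if the
coupling coefficients are limits of expressions
$\rho_i\rho_j\norm{\varphi_i-\varphi_j}^2/\norm{p_i-p_j}^2$, built from two
Euclidean configurations of points. For $d$~variables, this can be tested with
$O(d)$ semidefinite feasibility problems. We show that each order is strictly
more demanding than the previous one. We then determine the graphs on which the
sign condition remains sufficient (those with no cycle of length five or more)
and those on which convexity at order two is possible at all (the
distance-hereditary graphs). The results also characterize the pairwise
quadratic costs for which Gaussian multi-marginal transport is always solved by
linear maps.
\end{abstract}

\section{Introduction}

A nonconvex quadratic problem can sometimes be made convex by taking the squares
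of the variables as new unknowns; this is the device behind the hidden convexity
of~\cite{BT}. In~\cite{CDL21}, Chancelier and De~Lara analyze it by means of the
conditional infimum
$\inf[h\mid\theta](x)=\inf\{h(w)\mid\theta(w)=x\}$ of a function~$h$ with respect
to a mapping~$\theta$. For $q(w)=w^\top Aw+b^\top w$ on~$\RR^d$ and
$s(w)=(w_1^2,\ldots,w_d^2)$, they show in \cite[Proposition~8]{CDL21} (see also
the later version~\cite{CDL26}) that $\inf[q\mid s]$ is convex if and only if
\begin{equation}
\exists\,\varepsilon\in\{-1,1\}^d \text{ such that }
\varepsilon_ib_i\le0 \text{ for all } i, \text{ and }
\varepsilon_i\varepsilon_jA_{ij}\le0 \text{ for all } i\ne j .
\label{eq:sign}
\end{equation}

Both $q$ and $s$ make sense when each scalar~$w_i$ is replaced by a $k\times k$
matrix~$W_i$. Products become traces, squares become the matrices~$W_iW_i^\top$,
and the signs left undetermined by the squares become orthogonal matrices. For
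which $(A,b)$ is the conditional infimum still convex? The question has the form
of the one that L\"owner~\cite{Lowner} raised for monotone functions, and we
shall see that its answer is also expressed by divided differences. Put
$R_{ij}=-A_{ij}$ and $R_{0i}=R_{i0}=-b_i/2$. Our main result,
Theorem~\ref{th:all}, states that convexity holds for all~$k$ if and only if $R$
is a limit of matrices of the form
\begin{equation}
R_{ij}=\rho_i\rho_j\,\frac{\norm{\varphi_i-\varphi_j}^2}{\norm{p_i-p_j}^2}
\qquad (i\neq j),
\label{eq:quotient}
\end{equation}
where the $\rho_i$ are real numbers, and the $p_i$ and~$\varphi_i$ are points of
Euclidean spaces. The signs of the~$\rho_i$ account for~\eqref{eq:sign}. The
quotient is a restriction on the \emph{magnitudes} of the coefficients, which
has no counterpart for scalars.

Regarding earlier work in quadratic optimization, the convexity we study amounts
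to the exactness of a semidefinite relaxation for all right hand sides. The
general results on quadratic matrix programs \cite{Beck,WK} require at least as
many columns as constraints, whereas we have $k$~columns and $dk(k+1)/2$
constraints. The sign conditions of~\cite{SL} do not apply, because the
off-diagonal entries of~$W_iW_i^\top$ are prescribed by equalities. For a fixed
right hand side, the problem is an instance of orthogonal trace-sum
maximization, for which a semidefinite certificate of optimality is
known~\cite{WZL}.

The closest results come from optimal transport, through the dictionary recalled
in~\S\ref{ss:transport}. The case of two matrices is the concavity of the
fidelity \cite{Uhlmann,BJL}. Product coefficients $R_{ij}=\rho_i\rho_j$ are
covered by \cite{GS,AC}. Pass and Vargas-Jim\'enez obtain deterministic optimal
couplings for the cycle of length four~\cite{PV21} and for several families of
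unweighted graphs~\cite{PV23}, and they give counterexamples for longer
cycles~\cite{PV21}. The transport results concern general marginals, whereas
ours correspond to Gaussian ones. Even in the Gaussian case, we know of no
earlier necessary and sufficient condition on the coefficients for any $k\ge2$.
One of our arguments has a direct ancestor: Pass~\cite{Pass12} bounds the
dimension of optimal couplings by the signature of a form which, in our setting,
is the entrywise product of~$R$ with a nonnegative combination of cuts. We use
all squared Euclidean distances in place of cuts, and we prove that this larger
family of multipliers leads to a complete description.

We proceed in four stages. Sect.~\ref{s:def} introduces the conditional infimum
with respect to the matrix square mapping. In Sect.~\ref{s:order}, we
characterize its convexity at a given order. In Sect.~\ref{s:all}, we
characterize convexity at all orders, and we show that no two orders are
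equivalent. Sect.~\ref{s:appl} contains applications to graphs and to
minimization problems. Some open questions are listed in Sect.~\ref{s:concl}.

\section{Conditional infimum with respect to the matrix square mapping}
\label{s:def}

The definitions are given in~\S\ref{ss:def}, and their first consequences
in~\S\ref{ss:prop}. All matrices are real. We denote by~$\Sym^k$ the space of
symmetric $k\times k$ matrices, by~$\Sym^k_+$ the positive semidefinite cone, and
by $\norm{\cdot}$ the Euclidean norm (the Frobenius norm for matrices).

\subsection{Definitions}
\label{ss:def}

\paragraph{Linear-quadratic functions of matrices.}
Let $A\in\Sym^d$, $b\in\RR^d$ and $k\ge1$. For $k\times k$ matrices
$W_1,\ldots,W_d$, we set
\[
q_k(W)=\sum_{i,j=1}^dA_{ij}\tr(W_iW_j^\top)+\sum_{i=1}^db_i\tr W_i ,
\qquad
s_k(W)=(W_1W_1^\top,\ldots,W_dW_d^\top).
\]
We call $s_k$ the \emph{matrix square mapping}. The function
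$\inf[q_k\mid s_k]$ is finite on $(\Sym^k_+)^d$ and equals $+\infty$ elsewhere.
For $k=1$, it is the function studied in~\cite{CDL21}.

\paragraph{Coupling matrices.}
A \emph{coupling matrix} is a symmetric matrix~$R$ with zero diagonal, indexed by
a finite set~$N$ of \emph{nodes}. Its graph has an edge~$ij$ whenever
$R_{ij}\neq0$, and we call $R$ \emph{connected} if its graph is.

\begin{definition}
A coupling matrix~$R$ is \emph{admissible at order~$k$} if the function
\begin{equation}
F_k^R(X)=\min\Bigl\{-\sum_{i,j\in N}R_{ij}\tr(W_iW_j^\top)\Bigm|
W_i\in\RR^{k\times k},\ W_iW_i^\top=X_i \text{ for all } i\in N\Bigr\}
\label{eq:F}
\end{equation}
is convex on $(\Sym^k_+)^N$. It is \emph{completely admissible} if it is
admissible at all orders.
\end{definition}

The coupling matrix of the pair~$(A,b)$ has nodes $N=\{0,1,\ldots,d\}$ and
entries
\begin{equation}
R_{0i}=R_{i0}=-b_i/2,\qquad R_{ij}=-A_{ij}\qquad(1\le i,j\le d,\ i\ne j).
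\label{eq:RAb}
\end{equation}
Multiplying all the~$W_i$ on the right by the same orthogonal matrix changes
nothing in~\eqref{eq:F}. Hence we may impose $W_0=I$ when $X_0=I$, and
\begin{equation}
\inf[q_k\mid s_k](X_1,\ldots,X_d)=\sum_{i=1}^dA_{ii}\tr X_i+F_k^R(I,X_1,\ldots,X_d).
\label{eq:slice}
\end{equation}

\paragraph{Semidefinite relaxation.}
With $Z=(Z_{ij})_{i,j\in N}$ a symmetric matrix made of $k\times k$ blocks, we
define
\begin{equation}
G_k^R(X)=\min\Bigl\{-\sum_{i,j\in N}R_{ij}\tr Z_{ij}\Bigm|
Z\succeq0,\ Z_{ii}=X_i \text{ for all } i\in N\Bigr\}.
\label{eq:G}
\end{equation}
This function is convex. Problem~\eqref{eq:F} is problem~\eqref{eq:G} with the
additional constraint $\operatorname{rank}Z\le k$, so that $G_k^R\le F_k^R$.

\subsection{Properties of admissible matrices}
\label{ss:prop}

\begin{proposition}\label{pr:basic}
Let $k\ge1$.
\begin{enumerate}
\item Admissibility at order~$k$ is preserved by taking limits, by taking
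principal submatrices, and by the scalings $R\mapsto(\rho_i\rho_jR_{ij})$ with
$\rho\in\RR^N$.
\item A coupling matrix is admissible at order~$k$ if and only if all its
connected components are.
\item A coupling matrix~$R$ is admissible at order~$k$ if and only if
$F_k^R=G_k^R$, if and only if $F_k^R(X)=G_k^R(X)$ whenever all the~$X_i$ are
positive definite.
\end{enumerate}
\end{proposition}

\begin{proof}
$\bullet$ By the polar decomposition, the constraint in~\eqref{eq:F} reads
$W_i=X_i^{1/2}U_i$ with $U_i$ orthogonal. So the minimum is attained and is
continuous in~$(R,X)$, which settles the case of limits. Deleting node~$i$
amounts to setting $X_i=0$, and scaling amounts to replacing $X_i$
by~$\rho_i^2X_i$.

\noindent$\bullet$ The function $F_k^R$ is the sum of the functions of the
components, and these depend on disjoint sets of variables.

\noindent$\bullet$ If $F_k^R=G_k^R$ on positive definite arguments, then $F_k^R$
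is convex by continuity. Conversely, if $F_k^R$ is convex, it is subadditive,
being positively homogeneous. Write a feasible matrix of~\eqref{eq:G} as
$Z=\sum_az^a(z^a)^\top$, where $z^a\in(\RR^k)^N$. Using the matrices~$W_i$ with
first column~$z^a_i$ and other columns zero, we get
\[
F_k^R(X)\le\sum_aF_k^R\bigl((z_i^a(z_i^a)^\top)_{i\in N}\bigr)
\le-\sum_a\sum_{i,j}R_{ij}\ps{z_i^a}{z_j^a}=-\sum_{i,j}R_{ij}\tr Z_{ij}.
\qedhere
\]
\end{proof}

\section{Detecting hidden convexity at a given order}
\label{s:order}

In~\S\ref{ss:pot}, we study the Lagrange multipliers of~\eqref{eq:G}. We use them
in~\S\ref{ss:crit} to characterize admissibility at order~$k$.

\subsection{Potentials and their kernels}
\label{ss:pot}

A \emph{potential} is a family $V\in(\Sym^k)^N$. It defines a symmetric
operator~$H_V$ on~$(\RR^k)^N$ by
\[
(H_Vy)_i=V_iy_i-\sum_{j\in N}R_{ij}y_j .
\]
The \emph{support} of~$y$ is the set of nodes~$i$ such that $y_i\ne0$. To a
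family of vectors $(y_i)_{i\in S}$, where $S\subset N$, we attach the quadratic
form
\begin{equation}
L_y(t)=\frac12\sum_{i,j\in S}R_{ij}\ps{y_i}{y_j}(t_i-t_j)^2,\qquad t\in\RR^S .
\label{eq:L}
\end{equation}
We write $ty=(t_iy_i)_{i\in S}$, and we extend families by zero outside~$S$. We
have the usual ground state identity
\begin{equation}
(H_Vy)_i=0\text{ for all }i\in S\implies\ps{ty}{H_V(ty)}=L_y(t),
\label{eq:ground}
\end{equation}
since both sides are then equal to
$\sum_{i,j\in S}R_{ij}\ps{y_i}{y_j}(t_i^2-t_it_j)$. The use of minimal supports
in the next lemma is borrowed from spectral graph theory~\cite{vdH}.

\begin{lemma}\label{le:minimal}
Suppose that $H_V\succeq0$, and let $y\in\ker H_V$ be nonzero, with support~$S$.
Then $L_y\ge0$. If $S$ is minimal for inclusion among the supports of nonzero
vectors of $\ker H_V$, then $L_y(t)>0$ for every nonconstant $t\in\RR^S$.
\end{lemma}

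\begin{proof}
The first claim follows from~\eqref{eq:ground}. If $L_y(t)=0$, then
$ty\in\ker H_V$. For $i\in S$, the vector $ty-t_iy$ belongs to the kernel and
its support is contained in $S\setminus\{i\}$. By minimality it is zero, so $t$
is constant.
\end{proof}

\begin{lemma}\label{le:completion}
Let $v\in N$, let $V_i\in\Sym^k$ be given for $i\ne v$, and let $\hat H$ be the
block of~$H_V$ indexed by $N\setminus\{v\}$. Suppose that $\hat H\succeq0$, that
$\ker\hat H=\RR y$, and that $\sum_{j\neq v}R_{vj}y_j=0$. Then there exist
$V_v\in\Sym^k$ and a linear mapping
$T=(T_i)_{i\ne v}:\RR^k\to(\RR^k)^{N\setminus\{v\}}$ such that $H_V\succeq0$ and,
with node~$v$ written first,
\[
\ker H_V=\{(c,\,Tc+\gamma y)\mid c\in\RR^k,\ \gamma\in\RR\}.
\]
\end{lemma}

\begin{proof}
Put $Bc=(R_{iv}c)_{i\ne v}$. The range of~$B$ is orthogonal to~$y$, hence is
contained in the range of~$\hat H$. Choose $T$ such that $\hat HT=B$, and set
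$V_v=T^\top\hat HT$. The quadratic form of~$H_V$ at $(c,\eta)$ is then
$\ps{\eta-Tc}{\hat H(\eta-Tc)}$.
\end{proof}

\subsection{A necessary and sufficient condition}
\label{ss:crit}

\begin{definition}
An \emph{obstruction of order~$k$} for~$R$ consists of a set $S\subset N$ with
at least two nodes, a node $v\notin S$ with a neighbor in~$S$, and vectors
$y_i\in\RR^k$, $i\in S$, such that
\[
\sum_{j\in S}R_{vj}y_j=0
\qquad\text{and}\qquad
L_y(t)>0\text{ for every nonconstant }t\in\RR^S .
\]
\end{definition}

Testing $L_y$ on indicator vectors shows that, in an obstruction, all the~$y_i$
are nonzero and $S$ is connected. An obstruction of order~$k$ is also one of
every larger order.

\begin{theorem}\label{th:order}
Let $R$ be a connected coupling matrix with at least two nodes, let $0$ denote
any one of its nodes, and let $k\ge1$. The following statements are equivalent.
\begin{enumerate}
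\item[(a)] $R$ is admissible at order~$k$.
\item[(b)] The restriction of $F_k^R$ to the set $\{X_0=I\}$ is convex.
\item[(c)] Whenever $H_V\succeq0$, the mapping $y\mapsto y_0$ is injective on
$\ker H_V$.
\item[(d)] Whenever $H_V\succeq0$, we have $\dim\ker H_V\le k$.
\item[(e)] $R$ has no obstruction of order~$k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implications (a)$\Rightarrow$(b) and (c)$\Rightarrow$(d) are immediate.

\medskip\noindent$\bullet$ We show that (d)$\Rightarrow$(a). Let the~$X_i$ be
positive definite, and let $Z$ be optimal in~\eqref{eq:G}. The block diagonal
matrix with blocks~$X_i$ is strictly feasible. Semidefinite duality therefore
provides a potential~$V$ such that $H_V\succeq0$ and $\tr(H_VZ)=0$. The range
of~$Z$ lies in $\ker H_V$, so $Z$ has rank at most~$k$ and
$F_k^R(X)=G_k^R(X)$. We conclude by Proposition~\ref{pr:basic}.

\medskip\noindent$\bullet$ We show that (b)$\Rightarrow$(c). Suppose that (c)
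fails for some~$V$. Then $\ker H_V$ contains a nonzero vector~$y$ whose
support~$S$ is minimal and does not contain~$0$. Put
$O=N\setminus(S\cup\{0\})$.

First, we change the potential. For $i\in S$, we add to~$V_i$ the orthogonal
projector~$\Pi_i$ onto~$y_i^\perp$. For $l\in O$, we replace $V_l$
by~$\lambda_lI$, where $\lambda_lI\succ V_l$. The new block~$\hat H$, indexed by
$N\setminus\{0\}$, is positive semidefinite. Its kernel consists of the
vectors~$ty$ with $L_y(t)=0$, hence is $\RR y$ by Lemma~\ref{le:minimal}. The
equation $(H_Vy)_0=0$ reads $\sum_jR_{0j}y_j=0$, so we can choose $V_0$ and~$T$
by Lemma~\ref{le:completion}. From now on, $V$ is this new potential.

Second, we choose $\lambda$ in such a way that
\begin{equation}
\text{no nonzero vector of }\ker H_V\text{ vanishes at all nodes of }S.
\label{eq:nonvanishing}
\end{equation}
Let $(c,\eta)\in\ker H_V$ vanish on~$S$. For large~$\lambda$, the equations at the
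nodes of~$O$ determine $\eta$ in terms of~$c$, and the equation at a node
$j\in S$ becomes $\kappa_j(\lambda)c=0$, where
\[
\kappa_j(\lambda)=R_{j0}+R_{jO}\bigl(\operatorname{diag}\lambda-R_{OO}\bigr)^{-1}R_{O0}
\in\RR
\]
(the second term is absent if $O$ is empty). This is a convergent power series in
the~$1/\lambda_l$, whose terms correspond to the walks from $0$ to~$j$ with
interior nodes in~$O$. Take a shortest path from $0$ to the set~$S$, and let $j$
be its end. No other walk from $0$ to~$j$ visits exactly the same interior nodes,
once each. So the corresponding monomial has a nonzero coefficient, and we can
fix a large~$\lambda$ with $\kappa_j(\lambda)\ne0$. Then $c=0$, so that
$\eta\in\RR y$, and finally $\eta=0$. This proves~\eqref{eq:nonvanishing}.

Third, we contradict~(b). Stacking the matrices~$W_i$ into one matrix~$W$ with
$k$~columns, we have, for $X_0=I$,
\[
F_k^R(X)+\sum_{i\in N}\tr(V_iX_i)
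=\min\bigl\{\tr(W^\top H_VW)\bigm| W_0=I,\ W_iW_i^\top=X_i\bigr\}\ge0 .
\]
The trace vanishes exactly when the columns of~$W$ lie in $\ker H_V$, that is,
when $W_i=T_i+y_ig^\top$ for some $g\in\RR^k$ and all $i\neq0$. Thus the zero set
of the left hand side consists of the points~$X(g)$ given by
\[
X(g)_i=(T_i+y_ig^\top)(T_i+y_ig^\top)^\top,\qquad i\ne0 .
\]
Under~(b), this set is convex. For a unit vector~$g$, there is then a
vector~$h$ such that $X(h)=\frac12X(g)+\frac12X(-g)$. Once expanded, this
equality reads
\[
u_iy_i^\top+y_iu_i^\top=0\text{ for all } i\ne0,
\qquad\text{where }u=Th+\tfrac12(\norm{h}^2-1)y .
\]
For $i\in S$, we have $y_i\neq0$, which forces $u_i=0$. As $(h,u)\in\ker H_V$,
we get $h=0$ and $u=0$ from~\eqref{eq:nonvanishing}. But $h=0$ gives
$u=-y/2\ne0$, a contradiction.

At this point, (a)--(d) are equivalent, whichever node is called~$0$.

\medskip\noindent$\bullet$ We show that (e)$\Rightarrow$(c). If (c) fails, take
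$y\in\ker H_V$ with minimal support $S\not\ni0$, as above. Since $R$ is
connected, some node $v\notin S$ has a neighbor in~$S$. The equation
$(H_Vy)_v=0$ gives $\sum_{j\in S}R_{vj}y_j=0$, which is impossible if $S$ is a
singleton. By Lemma~\ref{le:minimal}, $(S,v,y)$ is an obstruction.

\medskip\noindent$\bullet$ We show that (a)$\Rightarrow$(e). Let $(S,v,y)$ be an
obstruction. By Proposition~\ref{pr:basic}, we may assume that $N=S\cup\{v\}$,
which is connected. For $i\in S$, as $y_i\ne0$, there is $V_i\in\Sym^k$ with
$V_iy_i=\sum_{j\in S}R_{ij}y_j$. The resulting operator~$\hat H$ on~$(\RR^k)^S$
annihilates~$y$, and so does the block diagonal operator~$\Pi$ with
blocks~$\Pi_i$. The kernel of~$\Pi$ consists of the vectors~$ty$. Hence,
by~\eqref{eq:ground}, $\hat H$ is positive definite on $y^\perp\cap\ker\Pi$. By
compactness of the unit sphere, $\hat H+\mu\Pi$ is positive definite
on~$y^\perp$ for large~$\mu$. Applying Lemma~\ref{le:completion} to the matrices
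$V_i+\mu\Pi_i$, we obtain a positive semidefinite operator with a nonzero kernel
vector that vanishes at~$v$. So (c) fails at node~$v$, and (a) fails.
\end{proof}

\begin{corollary}\label{co:order}
Let $R$ be given by~\eqref{eq:RAb}. The function $\inf[q_k\mid s_k]$ is convex if
and only if $R$ is admissible at order~$k$. Moreover, any coupling matrix is
admissible at order~$k$ if and only if it has no obstruction of order~$k$, and it
is then admissible at all lower orders.
\end{corollary}

\begin{proof}
Decompose~\eqref{eq:slice} along the connected components. Apply
(a)$\Leftrightarrow$(b) to the component of node~$0$, and (a)$\Leftrightarrow$(e)
to all components. Isolated nodes contribute nothing, and every obstruction lies
within one component.
\end{proof}

\paragraph{The scalar case.}
For $k=1$, we recover the condition~\eqref{eq:sign} of~\cite{CDL21}, which says
that a scaling by signs makes $R$ entrywise nonnegative. When it holds, we have
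$F_1^R(x)=-\sum|R_{ij}|\sqrt{x_ix_j}$, a convex function. When it fails, the
product of the entries of~$R$ is negative along some cycle, and a shortest such
cycle has no chord. Remove a node~$v$ from it, and choose scalars~$y_i$ with
$R_{ij}y_iy_j>0$ along the remaining path. The terms $R_{vj}y_j$ at the two ends
have opposite signs, so a positive rescaling of one end produces an obstruction.

\section{Hidden convexity at all orders}
\label{s:all}

We introduce quotient matrices in~\S\ref{ss:quot}, and we prove the main theorem
in~\S\ref{ss:main}. In~\S\ref{ss:strict}, we separate the successive orders.

\subsection{Quotient matrices and splits}
\label{ss:quot}

\begin{definition}
A coupling matrix is a \emph{quotient matrix} if it has the
form~\eqref{eq:quotient}, where the weights~$\rho_i$ are real numbers, the~$p_i$
are distinct points of a Euclidean space, and the~$\varphi_i$ are arbitrary
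points of a Euclidean space.
\end{definition}

\paragraph{Examples.}
Every coupling matrix with at most two nodes is a quotient matrix. The choice
$\varphi=p$ gives the product coefficients~$\rho_i\rho_j$. Taking for the
$\varphi_i$ the vertices of a regular simplex gives the inverse square law
$1/\norm{p_i-p_j}^2$ and, with orthogonal vectors~$p_i$, the Cauchy coefficients
$1/(a_i+a_j)$ for $a_i>0$. The powers $\norm{p_i-p_j}^\alpha$ with
$-2\le\alpha\le2$ are also of this form, because they are squared Euclidean
distances when $0\le\alpha\le2$~\cite{Schoenberg}.

\medskip
We shall use two classical facts of distance geometry. The first one is the
identity, for vectors $u_i\in\RR^k$,
\begin{equation}
\sum_iu_i=0\implies
\sum_{i,j}\norm{\varphi_i-\varphi_j}^2\ps{u_i}{u_j}
=-2\,\Bigl\lVert\sum_i\varphi_iu_i^\top\Bigr\rVert^2 .
\label{eq:negtype}
\end{equation}
The second one is the following converse.

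\begin{lemma}\label{le:lorentz}
If a symmetric matrix~$Q$ has zero diagonal and is negative semidefinite on a
hyperplane, then $Q_{ij}=\rho_i\rho_j\norm{\varphi_i-\varphi_j}^2$ for some real
numbers~$\rho_i$ and points~$\varphi_i$.
\end{lemma}

\begin{proof}
As $Q$ has at most one positive eigenvalue, we can write
$Q_{ij}=a_ia_j-\ps{z_i}{z_j}$. The diagonal gives $\norm{z_i}=|a_i|$, so that
$z_i=a_i\varphi_i$ for a unit vector~$\varphi_i$. Then
$Q_{ij}=\frac12a_ia_j\norm{\varphi_i-\varphi_j}^2$.
\end{proof}

\paragraph{Splits.}
The following is the weighted form of a notion of Cunningham~\cite{Cunningham}. A
\emph{split} of a connected coupling matrix~$R$ is a partition
$N=K\cup\bar K$, with at least two nodes in each part, such that the block
$(R_{ij})_{i\in K,j\in\bar K}$ has rank one. Choose $u\in K$ and
$\bar u\in\bar K$ with $R_{u\bar u}\ne0$. We then have
\begin{equation}
R_{ij}=R_{i\bar u}R_{uj}/R_{u\bar u}\qquad(i\in K,\ j\in\bar K).
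\label{eq:split}
\end{equation}
The \emph{factors} of the split are the principal submatrices on
$K\cup\{\bar u\}$ and on $\bar K\cup\{u\}$. They are connected and have fewer
nodes than~$R$.

\begin{lemma}\label{le:glue}
If both factors of a split of~$R$ are limits of quotient matrices, then so
is~$R$. The same holds for a disconnected matrix whose components are limits of
quotient matrices.
\end{lemma}

\begin{proof}
For the second claim, translate the $p$-configurations of the components far away
from each other. We now prove the first one, and we fix $c=1/R_{u\bar u}$.

Given coupling matrices $R^1$ on $K\cup\{\bar u\}$ and $R^2$ on
$\bar K\cup\{u\}$, let $R^1*R^2$ agree with $R^1$ on~$K$, agree with $R^2$
on~$\bar K$, and have entries $cR^1_{i\bar u}R^2_{uj}$ for $i\in K$,
$j\in\bar K$. This operation is continuous and, by~\eqref{eq:split}, it
rebuilds~$R$ from its factors. It is thus enough to approximate $R^1*R^2$ when
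$R^1$ and~$R^2$ are quotient matrices, each with nonzero weights and distinct
points~$\varphi_i$.

Let $(\rho^1,p^1,\varphi^1)$ be the data of~$R^1$. For $i\in K$, let
$\tilde p_i$ be the image of~$p^1_i$ under the inversion in the unit sphere
centered at~$p^1_{\bar u}$, so that
\[
\norm{\tilde p_i-\tilde p_j}
=\frac{\norm{p^1_i-p^1_j}}{\norm{p^1_i-p^1_{\bar u}}\,\norm{p^1_j-p^1_{\bar u}}},
\]
and define $\tilde\varphi_i$ from $\varphi^1$ in the same way. For distinct
$i,j\in K$, we obtain
\[
R^1_{ij}=\frac{R^1_{i\bar u}R^1_{j\bar u}}{(\rho^1_{\bar u})^2}\,
\frac{\norm{\tilde\varphi_i-\tilde\varphi_j}^2}{\norm{\tilde p_i-\tilde p_j}^2}.
\]
Let $(\rho,p,\varphi)$ be the data of~$R^2$, and put
$\sigma_i=c\rho_uR^1_{i\bar u}$. After multiplying all the $\tilde\varphi_i$ by a
suitable positive constant, we have
$R^1_{ij}=\sigma_i\sigma_j\norm{\tilde\varphi_i-\tilde\varphi_j}^2/
\norm{\tilde p_i-\tilde p_j}^2$.

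Embed all configurations in one Euclidean space. Keep the data of~$R^2$
on~$\bar K$, and give to each $i\in K$ the data
$(\sigma_i,\,p_u+\delta\tilde p_i,\,\varphi_u+\delta\tilde\varphi_i)$. For small
$\delta>0$, this defines a quotient matrix which agrees with $R^1$ on~$K$ and
with $R^2$ on~$\bar K$. As $\delta\to0$, its entry at $i\in K$, $j\in\bar K$
tends to $\sigma_iR^2_{uj}/\rho_u=cR^1_{i\bar u}R^2_{uj}$.
\end{proof}

\subsection{Characterization of completely admissible matrices}
\label{ss:main}

\begin{theorem}\label{th:all}
Let $R$ be a coupling matrix with $n\ge3$ nodes. The following statements are
equivalent.
\begin{enumerate}
\item[(a)] $R$ is completely admissible.
\item[(b)] $R$ is admissible at order $n-2$.
\item[(c)] Every connected principal submatrix of~$R$ without a split is a
quotient matrix.
\item[(d)] $R$ is a limit of quotient matrices.
\end{enumerate}
In particular, for $d\ge2$, the functions $\inf[q_k\mid s_k]$ are convex for
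all~$k$ if and only if the one with $k=d-1$ is convex, if and only if the
matrix~\eqref{eq:RAb} is a limit of quotient matrices.
\end{theorem}

\begin{proof}
The last assertion follows from the others and Corollary~\ref{co:order}, and
(a)$\Rightarrow$(b) is trivial.

\medskip\noindent$\bullet$ We show that (b)$\Rightarrow$(c). Submatrices with at
most two nodes are quotient matrices. Larger ones inherit~(b), with their own
number of nodes, by Proposition~\ref{pr:basic} and Corollary~\ref{co:order}. It
therefore suffices to prove that a connected matrix~$R$ satisfying~(b) is a
quotient matrix or has a split.

Fix a node~$v$, and put $S=N\setminus\{v\}$ and $r=(R_{vj})_{j\in S}\ne0$. A
positive semidefinite matrix~$Y$, indexed by~$S$ and such that $Yr=0$, has rank
at most $n-2$. It is thus the Gram matrix of vectors $y_j\in\RR^{n-2}$ with
$\sum_jR_{vj}y_j=0$. The form~$L_y$ depends linearly on~$Y$. As $Y$ varies, these
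forms describe a convex cone of quadratic forms on the space
$E=\{t\in\RR^S\mid\sum_it_i=0\}$. Since there is no obstruction of order $n-2$,
this cone does not meet the open cone of positive definite forms on~$E$.

By separation, there is a nonzero positive semidefinite matrix
$\Gamma=\sum_at^a(t^a)^\top$, with $t^a\in E$, such that $\sum_aL_y(t^a)\le0$ for
all these~$Y$. The points $p_i=(t^a_i)_a$, $i\in S$, are not all equal. Taking
$Y$ of rank one, we get
\begin{equation}
\sum_{i,j\in S}R_{ij}\norm{p_i-p_j}^2\,\xi_i\xi_j\le0
\qquad\text{for all }\xi\in r^\perp .
\label{eq:test}
\end{equation}
Define symmetric matrices $P$ and~$Q$ on~$N$, with zero diagonal, by
\[
P_{ij}=\norm{p_i-p_j}^2,\quad P_{iv}=1\quad(i,j\in S),
\qquad Q_{ij}=R_{ij}P_{ij}\quad(i,j\in N).
\]
By~\eqref{eq:negtype}, $P$ is negative semidefinite on the hyperplane
$\sum_{j\in S}\xi_j=0$ of~$\RR^N$. By~\eqref{eq:test}, so is $Q$ on the hyperplane
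$\sum_{j\in S}r_j\xi_j=0$. Hence Lemma~\ref{le:lorentz} applies to both.

If the points~$p_i$ are distinct, the off-diagonal entries of~$P$ are nonzero.
Its representation then has nonzero weights and distinct points, and
$R_{ij}=Q_{ij}/P_{ij}$ is a quotient matrix.

Otherwise, some class $K=\{i\in S\mid p_i=p\}$ has at least two nodes. As
$K\neq S$, the complement $\bar K=N\setminus K$ has at least two nodes too. Write
$Q_{ij}=\rho_i\rho_j\norm{\varphi_i-\varphi_j}^2$. Since $Q$ vanishes on
$K\times K$, the nodes $i\in K$ with $\rho_i\ne0$ share the same point
$\varphi_i=\varphi$. For $i\in K$ and $j\in\bar K$, we thus have
\[
R_{ij}=\rho_i\cdot\frac{\rho_j\norm{\varphi-\varphi_j}^2}{P_{ij}},
\]
where $P_{ij}$ is nonzero and does not depend on $i\in K$. This block is nonzero
because $R$ is connected, so it has rank one and we have found a split.

\medskip\noindent$\bullet$ The implication (c)$\Rightarrow$(d) follows from
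Lemma~\ref{le:glue} by induction on the number of nodes, since components and
factors are principal submatrices and inherit~(c).

\medskip\noindent$\bullet$ We show that (d)$\Rightarrow$(a); the argument also
covers $n=2$. As admissibility passes to limits, we may assume that $R$ is a
quotient matrix, that its weights are nonzero, and that the~$\varphi_i$ are
affinely independent (perturb them in a larger space). Then $R$ is connected. Let
$k\ge1$ and $H_V\succeq0$, and let $y\in\ker H_V$ satisfy $\sum_i\rho_iy_i=0$. We
sum the inequalities $L_y(t)\ge0$, where $t$ runs through the coordinates of the
configuration~$p$. By~\eqref{eq:quotient} and~\eqref{eq:negtype}, this gives
\[
0\le\frac12\sum_{i,j}R_{ij}\norm{p_i-p_j}^2\ps{y_i}{y_j}
=-\Bigl\lVert\sum_i\varphi_i(\rho_iy_i)^\top\Bigr\rVert^2 .
\]
By affine independence, all the vectors $\rho_iy_i$ vanish, so $y=0$. The mapping
$y\mapsto\sum_i\rho_iy_i\in\RR^k$ is therefore injective on $\ker H_V$, and
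statement~(d) of Theorem~\ref{th:order} holds.
\end{proof}

\begin{corollary}\label{co:test}
A connected coupling matrix with a split is completely admissible if and only if
both factors are. For a connected matrix with $n\ge3$ nodes, complete
admissibility can be decided by solving at most $2n-5$ semidefinite feasibility
problems, with matrices of size less than~$n$.\footnote{The count refers to exact
solutions; we make no claim about bit complexity.}
\end{corollary}

\begin{proof}
The first claim follows from Proposition~\ref{pr:basic}, Lemma~\ref{le:glue} and
Theorem~\ref{th:all}. For the second one, observe that~\eqref{eq:test} is a
linear matrix inequality in the Gram matrix~$\Gamma$ of the~$p_i$. We add the
constraints $\Gamma\succeq0$, $\Gamma\mathbf 1=0$ and $\tr\Gamma=1$. By the
proof above, infeasibility shows that $R$ is not completely admissible, and a
solution either shows that $R$ is a quotient matrix or exhibits a split. In the
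last case, we repeat the test on the two factors. They have $n_1,n_2\ge3$ nodes
with $n_1+n_2=n+2$, and $1+(2n_1-5)+(2n_2-5)=2n-5$.
\end{proof}

\subsection{The orders form a strict hierarchy}
\label{ss:strict}

The order that appears in Theorem~\ref{th:all}(b) grows with the number of
nodes. We now show that it cannot be replaced by a constant.

\begin{theorem}\label{th:strict}
For every $m\ge2$, there is a coupling matrix which is admissible at order $m-1$
but not at order~$m$.
\end{theorem}

\begin{proof}
For $m=2$, take the adjacency matrix of the cycle with nodes $0,1,2,3,4$. It is
nonnegative, hence admissible at order one. The unit vectors $y_1,\ldots,y_4$ of
the plane, with angles $0,\pi/3,2\pi/3,\pi$, form an obstruction with $v=0$.

Now let $m\ge3$. Let $S=\{-1,1\}^m$, with Hamming distance~$h$, so that
$\ps{x}{z}=m-2h(x,z)$. On $N=S\cup\{0\}$, we define
\[
R^\tau_{0x}=1,\qquad R^\tau_{xz}=\frac1{h(x,z)}-\tau\quad(x\ne z),
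\qquad\text{and we put }\tau_*=2^{1-m}.
\]
The off-diagonal entries of $R^{\tau_*}$ are positive, as $2^{m-1}>m$. We show
that $R^\tau$ has the required property for $\tau$ slightly larger
than~$\tau_*$.

\medskip\noindent$\bullet$ First, we show that the vectors $y_x=x$ form an
obstruction of order~$m$, with $v=0$, whenever $\tau>\tau_*$. They sum to zero.
The form~$L_y$ is invariant under the multiplicative group~$S$, hence is
diagonalized by the characters $\chi_J(x)=\prod_{a\in J}x_a$. Writing
$h(z)=h(\mathbf 1,z)$, the eigenvalue for $|J|=j\ge1$ is
\[
\ell_j=\sum_{z\ne\mathbf 1}\Bigl(\frac1{h(z)}-\tau\Bigr)\bigl(m-2h(z)\bigr)
\bigl(1-\chi_J(z)\bigr)=mI_j-2^{m+1}+\tau2^m\delta_{j1},
\]
where $\delta_{j1}$ is the Kronecker symbol, and where
\[
I_j=\sum_{z\ne\mathbf 1}\frac{1-\chi_J(z)}{h(z)}
=\int_0^1\frac{(1+u)^m-(1+u)^{m-j}(1-u)^j}{u}\,du .
\]
This integral increases with~$j$, and we have $I_1=2(2^m-1)/m$ and
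$I_2=4(2^{m-1}-1)/(m-1)$. Consequently,
\begin{equation}
\ell_1=2^m(\tau-\tau_*),\qquad
\ell_j\ge\frac{2^{m+1}-4m}{m-1}>0\quad(j\ge2).
\label{eq:eigen}
\end{equation}
For $\tau>\tau_*$, all the eigenvalues of nonconstant characters are positive, as
required.

\medskip\noindent$\bullet$ Second, we show that $R^\tau$ is admissible at order
$m-1$ for all $\tau$ close to~$\tau_*$. If not, statement~(c) of
Theorem~\ref{th:order} fails along a sequence $\tau\to\tau_*$. We take unit
kernel vectors that vanish at node~$0$, apply Lemma~\ref{le:minimal}, and extract
a limit. We obtain a nonzero family $y\in(\RR^{m-1})^S$ such that, for the matrix
$R=R^{\tau_*}$,
\[
\sum_{x\in S}y_x=0\qquad\text{and}\qquad L_y\ge0 .
\]
We sum $L_y$ over the $m$ coordinate functions~$\chi_{\{a\}}$. Since
$\norm{x-z}^2=4h(x,z)$, this yields
\[
0\le\frac12\sum_{a=1}^mL_y(\chi_{\{a\}})
=\sum_{x\ne z}\bigl(1-\tau_*h(x,z)\bigr)\ps{y_x}{y_z}
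=2^{-m}\sum_{a=1}^m\Bigl\lVert\sum_xx_ay_x\Bigr\rVert^2-\sum_x\norm{y_x}^2 .
\]
By Bessel's inequality, the right hand side is nonpositive, so equality holds
throughout. This has two consequences. On the one hand, $y_x=Mx$ for some
$(m-1)\times m$ matrix~$M$. On the other hand, each $\chi_{\{a\}}$ lies in the
kernel of the nonnegative form~$L_y$, which means that
\[
C_xM^\top Mx=0\text{ for all }x\in S,
\qquad\text{where }C_x=\sum_{z\in S\setminus\{x\}}R_{xz}(x-z)z^\top .
\]
We also have $C_xx=\ell_1x=0$, by~\eqref{eq:eigen} at $\tau=\tau_*$. Let $\xi$ be
the component of $M^\top Mx$ orthogonal to~$x$. Then
\[
0=\ps{\xi}{C_x\xi}=-\sum_{z\ne x}R_{xz}\ps{\xi}{z}^2,
\]
and so $\xi=0$. Hence every $x\in S$ is an eigenvector of $M^\top M$. Two points
at Hamming distance one have scalar product $m-2\ne0$, so they have the same
eigenvalue. Therefore $M^\top M$ is a multiple of the identity. Its rank is less
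than~$m$, so $M=0$ and $y=0$, a contradiction.
\end{proof}

\section{Applications}
\label{s:appl}

In~\S\ref{ss:graphs}, we determine what the graph alone says about admissibility.
In~\S\ref{ss:transport}, we return to minimization problems.

\subsection{Hidden convexity and the graph of the coefficients}
\label{ss:graphs}

We begin with the graphs on which the criterion~\eqref{eq:sign} extends to
matrices without any change.

\begin{proposition}\label{pr:allweights}
For a graph~$\mathcal G$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal G$ has no cycle of length five or more.
\item[(b)] Every nonnegative coupling matrix with graph~$\mathcal G$ is
completely admissible.
\item[(c)] Every nonnegative coupling matrix with graph~$\mathcal G$ is
admissible at order two.
\end{enumerate}
In particular, if $d\le3$, or if $d=4$ and $b=0$, then for every~$k$ the function
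$\inf[q_k\mid s_k]$ is convex if and only if \eqref{eq:sign} holds.
\end{proposition}

\begin{proof}
$\bullet$ Clearly (b) implies~(c). Suppose that (c) holds and that $\mathcal G$
has a cycle of length $m+1\ge5$. By Proposition~\ref{pr:basic}, the adjacency
matrix of this cycle is admissible at order two. Remove a node~$v$ from the
cycle. Along the remaining path, the planar unit vectors with angles
$(j-1)\pi/(m-1)$, $j=1,\ldots,m$, form an obstruction: the two ends are opposite,
and consecutive vectors have a positive scalar product. This contradiction shows
that (c) implies~(a).

It remains to prove that a nonnegative coupling matrix whose graph satisfies~(a)
is completely admissible. We argue by induction on the number~$n$ of nodes.

\medskip\noindent$\bullet$ For $n\le4$, it suffices by
Proposition~\ref{pr:basic} to treat four nodes and positive off-diagonal entries.
After a positive scaling and a relabeling, we may assume that
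\[
R_{12}=R_{34}=\alpha,\quad R_{13}=R_{24}=\beta,\quad R_{14}=R_{23}=\gamma,
\qquad\alpha\ge\beta\ge\gamma ;
\]
indeed, the three equalities are independent linear equations in the
$\log\rho_i$. A matrix with this pattern and entries $(a_1,a_2,a_3)$ has the
eigenvalues $a_1+a_2+a_3$ and $2a_i-(a_1+a_2+a_3)$, $i=1,2,3$. So
Lemma~\ref{le:lorentz} applies to it when the~$a_i$ satisfy the triangle
inequalities. This is the case for $(\beta,\beta,\gamma)$ and for
$(\beta/\alpha,1,1)$, whose entrywise quotient is $(\alpha,\beta,\gamma)$. Thus
$R$ is a quotient matrix.

\medskip\noindent$\bullet$ Let $n\ge5$. We may assume that $R$ is connected. If
the removal of a node~$u$ leaves two nonempty sets $K_1$ and~$K_2$ with no edge
between them, where $|K_2|\ge2$, then $(K_1\cup\{u\},K_2)$ is a split, and
Corollary~\ref{co:test} applies.

Otherwise the graph is 2-connected, so it has a cycle of length at least four,
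hence exactly four. Every other node is joined to this cycle by two paths that
meet only at that node. By~(a), they are single edges, ending at opposite nodes
of the cycle. The opposite pair is always the same, say $\{u,v\}$, since
otherwise there would be a cycle of length six. The $n-2\ge3$ remaining nodes are
then common neighbors of $u$ and~$v$, and an edge between two of them would
create a cycle of length five.

By passing to a limit, we may assume that $R_{uv}>0$. In the plane, take $p_u$
and~$p_v$ at distance one, and distinct points~$p_j$ such that
$R_{uj}\norm{p_j-p_u}^2=R_{vj}\norm{p_j-p_v}^2$ for $j\ne u,v$. Take $\varphi_u$
and~$\varphi_v$ orthonormal, and $\varphi_j=0$. With
$\rho_u=\rho_v=\sqrt{R_{uv}/2}$ and $\rho_j=R_{uj}\norm{p_j-p_u}^2/\rho_u$,
formula~\eqref{eq:quotient} holds.
\end{proof}

At the other extreme, we ask for which graphs at least one choice of coefficients
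is admissible. A connected graph is \emph{distance-hereditary} if all its induced
paths are shortest paths. We use two results of Bandelt and Mulder~\cite{BM}.
First, a distance-hereditary graph with at least two nodes has a node of degree
one, or two \emph{twins} (nodes with the same neighbors among the other nodes).
Second, a connected graph is distance-hereditary if and only if it has no induced
cycle of length five or more, and no induced house, gem or
domino.\footnote{The house is a 5-cycle with one chord. The gem is a 5-cycle with
two chords from the same node. The domino is a 6-cycle with one chord between
opposite nodes.}

\begin{proposition}\label{pr:someweights}
For a connected graph~$\mathcal G$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal G$ is distance-hereditary.
\item[(b)] The adjacency matrix of~$\mathcal G$ is completely admissible.
\item[(c)] Some coupling matrix with graph~$\mathcal G$ is admissible at order
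two.
\end{enumerate}
\end{proposition}

\begin{proof}
$\bullet$ We show that (a)$\Rightarrow$(b), by induction. Graphs with at most
four nodes are covered by Proposition~\ref{pr:allweights}. In a larger graph, a
pair of twins, or a node of degree one together with its neighbor, is one part of
a split. The factors are connected induced subgraphs, hence are
distance-hereditary, and Corollary~\ref{co:test} applies.

\medskip\noindent$\bullet$ As (b) clearly implies~(c), we show that
(c)$\Rightarrow$(a). The matrix~$R$ in~(c) is admissible at order one, so we may
assume that it is nonnegative. Each forbidden subgraph consists of an induced path
$S=\{1,\ldots,m\}$, with $m\ge4$, and of a node~$v$ adjacent to both ends. Suppose
that $\mathcal G$ contains one of them. We set
$y_j=a_j(\cos\theta_j,\sin\theta_j)$, with $a_j>0$ and
$\theta_j=(j-1)\pi/(m-1)$, and we take $a_j=1$ at the interior nodes.

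If $v$ has no interior neighbor, we can choose $a_1$ and~$a_m$ so that
$\sum_jR_{vj}y_j=0$. Otherwise, the interior nodes contribute to this sum a vector
of the open upper half-plane. We then move $\theta_1$ to~$-\delta$ and $\theta_m$
to~$\pi+\delta$. For small $\delta>0$, suitable positive $a_1$ and~$a_m$ cancel
that contribution. In both cases, consecutive vectors have a positive scalar
product. As the path is induced, $L_y$ is positive on nonconstant vectors, and we
have an obstruction of order two, contrary to~(c).
\end{proof}

\subsection{Hidden convexity in minimization problems}
\label{ss:transport}

\paragraph{Convex constraints on the matrix squares.}
Suppose that the matrix~\eqref{eq:RAb} is admissible at order~$k$, and let
$C\subset(\Sym^k_+)^d$ be convex. Minimizing first over each fiber of~$s_k$, as
in \cite[Corollary~7]{CDL21}, we get from~\eqref{eq:slice} and
Proposition~\ref{pr:basic} that
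\[
\inf\bigl\{q_k(W)\bigm| s_k(W)\in C\bigr\}
=\inf_{X\in C}\Bigl(\sum_{i=1}^dA_{ii}\tr X_i+G_k^R(I,X)\Bigr).
\]
The right hand side is a convex problem, however many constraints define~$C$.
Conversely, if this equality holds for all singletons~$C$, then $R$ is admissible
at order~$k$, by Corollary~\ref{co:order}.

\paragraph{Gaussian multi-marginal transport.}
Given positive definite matrices $X_i\in\Sym^k$, $i\in N$, consider the problem
\begin{equation}
\min\Bigl\{\mathbb E\sum_{i,j\in N}R_{ij}\norm{\xi_i-\xi_j}^2\Bigm|
\xi_i\sim\mathcal N(0,X_i)\text{ for all }i\in N\Bigr\},
\label{eq:transport}
\end{equation}
where the minimum is over all couplings, Gaussian or not. We fix a node~$0$, and
we call a coupling \emph{linear} if each~$\xi_i$ is a linear function
of~$\xi_0$.

\begin{corollary}
Let $R$ be connected, with at least two nodes. Problem~\eqref{eq:transport} has a
linear optimal coupling for all positive definite $X_i\in\Sym^k$ if and only if
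$R$ is admissible at order~$k$. In that case, the optimal coupling is unique.
This property holds in all dimensions if and only if $R$ is a limit of quotient
matrices. For the adjacency matrix of a graph and any given $k\ge2$, it holds if
and only if the graph is distance-hereditary.
\end{corollary}

\begin{proof}
Up to an additive constant, the cost of a coupling is twice the objective
of~\eqref{eq:G} at its covariance matrix. Every feasible~$Z$ is the covariance
matrix of a Gaussian coupling, and linear couplings correspond to the
matrices~$Z$ of rank~$k$. So a linear coupling is optimal if and only if
$F_k^R(X)=G_k^R(X)$, and Proposition~\ref{pr:basic} gives the first claim.

If $V$ is an optimal multiplier of~\eqref{eq:G}, every optimal coupling satisfies
$\mathbb E\ps{\xi}{H_V\xi}=0$, hence is concentrated on $\ker H_V$. On this
subspace, $\xi_0$ determines~$\xi$ by Theorem~\ref{th:order}(c), which gives
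uniqueness. The remaining claims follow from Theorem~\ref{th:all},
Proposition~\ref{pr:someweights} and Corollary~\ref{co:order}.
\end{proof}

\section{Conclusion}
\label{s:concl}

The sign condition of Chancelier and De~Lara is the first of a sequence of
conditions, one for each size of matrices, each strictly stronger than the
previous one. We have characterized every one of them by the absence of an
obstruction, and we have described their conjunction explicitly, by quotients of
squared distances. We end with three directions that remain open.

For a fixed $k\ge2$, an obstruction is subject to a rank constraint, and we do not
know whether one can be detected efficiently. We do not know either how fast the
decisive order grows with the number~$n$ of nodes. Theorem~\ref{th:all} gives the
upper bound $n-2$, while the examples of Theorem~\ref{th:strict} give a lower
bound of about $\log_2n$.

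One may also take rectangular variables $W_i\in\RR^{k\times l}$. The conditional
infimum is convex for $l\geq nk$, since it then coincides with~\eqref{eq:G}. For a
matrix that is not completely admissible, the smallest sufficient number of
columns would measure the failure of hidden convexity.

Finally, our sufficiency proof rescales the components of a kernel vector by
arbitrary real factors, which relies on the potentials being quadratic. It does
not show that quotient matrices lead to deterministic optimal couplings for
non-Gaussian marginals.

\end{document}
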